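\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Detecting changes in variance and correlation under frequent nuisance breaks: oracle tests and the exact detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a change in the correlation of a non-stationary time series allow other features of the process to jump, but their theory requires these nuisance breaks to be few. This paper determines what can be detected when they are frequent. We consider $n$ observations of a piecewise locally stationary process whose breaks have unknown locations and are at least $\ell$ observations apart.

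For the variance, and for the lag $k$ correlation of the observations, the breaks have no asymptotic cost as soon as $\ell\ge n^\kappa$ for some $\kappa>0$. We construct bootstrap CUSUM tests with exact asymptotic level and oracle power against $n^{-1/2}$-alternatives. Mean, variance and dependence structure may jump $n^{1-\kappa}$ times, and no break is estimated.

For the lag $k$ correlation within the regimes, which is asymptotically the same parameter when breaks are few, the answer is different. The minimax detection boundary, for classical and for relevant changes, is
\[
n^{-1/2}+\min\{\ell^{-1},\,n^{-1/6}\ell^{-1/3}\}.
\]
If $\ell$ consecutive observations may contain $q$ breaks, the last term becomes $(n\ell^{2q})^{-1/(4q+2)}$. The bounds match up to constants. For frequent breaks the optimal test identifies the correlation as a multiple root of a random polynomial.
\end{abstract}

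\section{Introduction}

Since Page (1954), change point analysis has been extended from the mean to many other parameters. Inclán and Tiao (1994), Aue et al.\ (2009) and Wied et al.\ (2012) treat variances, covariance matrices and correlations, and Moen (2024) gives minimax rates for changes in variance and covariance. In these papers the process is stationary under the null hypothesis. Zhou (2013) removed this restriction for the mean by means of piecewise locally stationary (PLS) processes. In the same framework, Dette, Wu and Zhou (2015, 2019) studied the hypotheses
\begin{equation}\label{H0}
H_0:\ \vartheta_i \text{ does not depend on } i\qquad\text{versus}\qquad H_1:\ \vartheta_i\ne\vartheta_j\ \text{ for some } i,j,
\end{equation}
where $\vartheta_i$ is the variance $\sigma_i^2=\Var(Y_i)$ or the correlation $\rho_i=\corr(Y_i,Y_{i+k})$. They assume a smooth mean and a fixed number of breaks. Their test for the correlation admits one jump of the variance, which is located first. Mies (2023) covers general smooth functions of moments under a bound on the $p$-variation of the filter, which again bounds the number of jumps of any given size. For recent work on change points under non-stationarity see Cai and Zhou (2026), Heinrichs and Mies (2026) and Ng et al.\ (2026).

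The purpose of these methods is to detect a change in one parameter whatever happens to the others. It is therefore natural to ask how often the others may jump. There is an apparent barrier at $\sqrt n$ breaks. Each break typically contributes a bias of order one to a CUSUM statistic, whose fluctuations have order $\sqrt n$. Segmenting the series does not remove the problem. In regimes of length $\ell$, jumps much smaller than $\ell^{-1/2}$ cannot be found, and a sample correlation has a bias of order $1/\ell$ even if the regime is known. When only the mean jumps and the noise is stationary, suitable quadratic forms reduce or eliminate the bias [see Müller and Stadtmüller (1999), Tecuapetla-Gómez and Munk (2017), Hao et al.\ (2023) and Liu et al.\ (2025)]. This device does not cover a correlation when the variance jumps as well.

A second issue arises only for frequent breaks. The hypothesis of constant $\rho_i$ also restricts the pairs $(Y_i,Y_{i+k})$ whose members belong to different regimes. This is appropriate if a single underlying process is shifted and rescaled. It is not appropriate if the regimes have different dynamics, or if separate records have been joined at unknown places. The parameter of interest is then the lag $k$ correlation $\theta_i$ of the regime in force at time $i$. Suppose that
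\begin{equation}\label{amoc}
\theta_1=\dots=\theta_{i^*},\qquad \theta_{i^*+1}=\dots=\theta_n,\qquad \Delta=\theta_n-\theta_1 .
\end{equation}
Following Dette and Wied (2016) we consider the problem of a relevant change,
\begin{equation}\label{rel}
H_0:\ |\Delta|\le\delta\qquad\text{versus}\qquad H_1(\psi):\ |\Delta|\ge\delta+\psi ,
\end{equation}
which contains the classical problem as the case $\delta=0$. We ask for the smallest detectable $\psi$.

The present paper treats both problems. The model is introduced in Section \ref{sec2}. In Section \ref{sec3} we show that for \eqref{H0} the barrier at $\sqrt n$ breaks does not exist, provided that the breaks are $n^\kappa$ apart for some $\kappa>0$. We construct pseudo-observations whose expectation is $\vartheta_i+o(n^{-1/2})$ at every time point, including those next to a break. Their partial sums are asymptotically equivalent to those of an oracle, and this yields bootstrap tests.

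In Section \ref{sec4} we show that for \eqref{rel} the barrier is real, and we find the optimal rate beyond it. If the breaks are at least $\ell$ apart, the detection boundary is of order
\[
n^{-1/2}\quad(\ell\ge n^{1/2}),\qquad \ell^{-1}\quad(n^{1/4}\le\ell\le n^{1/2}),\qquad n^{-1/6}\ell^{-1/3}\quad(\log^3n\le \ell\le n^{1/4}).
\]
A fraction $1/\ell$ of the lagged products may be corrupted, so the contamination model of Huber (1964) suggests that $1/\ell$ cannot be improved. In the third range it can. We also obtain the boundary when the breaks occur in groups. Proofs are given in Sections \ref{sec5} and \ref{sec6}. The paper is theoretical, and finite sample properties are not investigated.

Several tools are borrowed. Section \ref{sec3} combines the linearisation of Mies (2023), the principle of double robustness [Robins et al.\ (1994)] and the generalised jackknife [Schucany et al.\ (1971)]. The prior in the lower bound is built from the hard-core measure of Shearer (1985), see also Scott and Sokal (2005), and from the Padé approximants of the exponential function. The exponents of $n$ in Section \ref{sec4} also occur, through moment matching, in finite mixture models [Heinrich and Kahn (2018), Wu and Yang (2020)].

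\section{Piecewise locally stationary processes with many breaks}\label{sec2}

We write $\|X\|_p=(\E|X|^p)^{1/p}$ and $t_i=i/n$. Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be i.i.d.\ random elements and $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. The sequence $\FF_i^*$ is obtained from $\FF_i$ by replacing $\varepsilon_0$ with an independent copy. The lag $k\ge1$ is fixed. The following model is that of Zhou (2013), with the mean included in the filter.

\begin{definition}
The sequence $Y_1,\dots,Y_n$ is PLS with breaks $\tau_1<\dots<\tau_r$ if there are filters $G_0,\dots,G_r$ such that
\[
Y_i=G_j(t_i,\FF_i)\qquad\text{for }\tau_j<i\le\tau_{j+1},
\]
where the $\tau_j$ are integers, $\tau_0=0$ and $\tau_{r+1}=n$. The sets $(\tau_j,\tau_{j+1}]$ are called regimes. For $i$ in the $j$th regime we put
\[
\mu_i=\E Y_i,\quad \sigma_i^2=\Var(Y_i),\quad \rho_i=\corr(Y_i,Y_{i+k}),\quad \theta_i=\corr\big(G_j(t_i,\FF_0),G_j(t_i,\FF_k)\big).
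\]
\end{definition}

The filters and the breaks are unknown and may depend on $n$. For fixed $M\ge1$, $\chi\in(0,1)$ and $\iota\ge8$ we impose the following conditions, for all $j$ and all $s,t\in(\tau_j/n,\tau_{j+1}/n]$.

\begin{description}
\item[(A1)] $\|G_j(t,\FF_0)\|_\iota\le M$, $\ \|G_j(t,\FF_0)-G_j(s,\FF_0)\|_\iota\le M|t-s|$ and $\Var G_j(t,\FF_0)\ge1/M$.
\item[(A2)] $\|G_j(t,\FF_h)-G_j(t,\FF_h^*)\|_\iota\le M\chi^h$ for all $h\ge0$.
\item[(A3)] Any $\ell$ consecutive integers contain at most $q$ of the breaks $\tau_1,\dots,\tau_r$, and at most one index $i$ with $|\mu_{i+1}-\mu_i|>M/n$.
\end{description}

The class of these processes is denoted by $\PP_n(\ell,q)$. Here $q\ge1$ is fixed and $\ell=\ell_n\le n$. The letter $C$ denotes constants that do not depend on $n$, $\ell$ or the member of the class. Throughout,
\[
D=\lceil\log^2n\rceil+k+1 .
\]

\begin{remark}
(a) For $q=1$, condition (A3) says only that the breaks are at least $\ell$ apart. Every feature of the process may jump at each of them. General $q$ covers $q$ features, one of them the mean, which jump on separate schedules, each with spacing at least $\ell$.

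(b) If $i$ and $i+k$ belong to the same regime, then $|\rho_i-\theta_i|\le C/n$. Otherwise the difference may be of order one. The partial sums of $\rho_i$ and $\theta_i$ therefore differ by $O(r+1)$, which is negligible when $r=o(\sqrt n)$.
\end{remark}

\section{Tests for changes in the variance and correlation of the observations}\label{sec3}

In this section $q=1$ and $\ell\ge n^\kappa$ for some $\kappa>0$. The symbol $\vartheta_i$ stands for $\sigma_i^2$ or for $\rho_i$.

\subsection{Pseudo-observations}

We estimate the local moments twice, once to the left and once to the right of time $i$. A short window contains at most one break, so at least one of the two estimates is valid. We combine them in a way that does not require knowing which one.

For $A\in\mathbb R^3$ let $\mu_A,\sigma_A,\rho_A$ be smooth functions of $A$ which are bounded together with all their derivatives and satisfy $\inf_A\sigma_A>0$. We require
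\[
\mu_A=A_1,\qquad \sigma_A^2=A_2-A_1^2,\qquad \rho_A=(A_3-A_1^2)/\sigma_A^2
\]
on the compact set where $|A_1|\le M$, $|A_2|,|A_3|\le M^2$ and $A_2-A_1^2\ge1/(2M)$. Put $v(y)=(y-\mu_A)(y-\mu_B)$. For the variance we use the kernel $H(A,B;y,y')=v(y)$. For the correlation we use
\begin{equation}\label{kernel}
H(A,B;y,y')=\frac{(y-\mu_A)(y'-\mu_B)}{\sigma_A\sigma_B}
-\frac{\rho_B\{v(y)-\sigma_A^2\}}{\sigma_A(\sigma_A+\sigma_B)}
-\frac{\rho_A\{v(y')-\sigma_B^2\}}{\sigma_B(\sigma_A+\sigma_B)} .
\end{equation}

\begin{lemma}\label{lem:kernel}
The expectation of $H(A,B;Y,Y')$ equals $\Var(Y)$, respectively $\corr(Y,Y')$, in each of the following cases.
\begin{itemize}
\item[(i)] $Y$ has mean $\mu_A$ and variance $\sigma_A^2$, and $Y'$ has mean $\mu_B$ and variance $\sigma_B^2$.
\item[(ii)] $Y$ and $Y'$ have mean $\mu_A$, variance $\sigma_A^2$ and correlation $\rho_A$, and $B$ is arbitrary.
\item[(iii)] $Y$ and $Y'$ have mean $\mu_B$, variance $\sigma_B^2$ and correlation $\rho_B$, and $A$ is arbitrary.
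\end{itemize}
\end{lemma}

The three cases correspond to a break between $i$ and $i+k$, to the right of the pair, and to its left.

Choose $0<\gamma<\min(\kappa,1/4)$ and an integer $K$ with $\gamma(K+1)>1$. Put $L=\lfloor n^\gamma\rfloor$ and $w=KLD+k$. With $X_i=(Y_i,Y_i^2,Y_iY_{i+k})$, the left and right pilot estimates are
\[
A_{i,a}=\frac1{aL}\sum_{s=1}^{aL}X_{i-sD},\qquad B_{i,a}=\frac1{aL}\sum_{s=1}^{aL}X_{i+sD},\qquad a=1,\dots,K .
\]
The Lagrange extrapolation weights $\lambda_a=\prod_{b\le K,\,b\ne a}a/(a-b)$ satisfy
\begin{equation}\label{weights}
\sum_{a=1}^K\lambda_a=1,\qquad \sum_{a=1}^K\lambda_aa^{-j}=0\quad(1\le j\le K-1).
\end{equation}
We define the pseudo-observations
\begin{equation}\label{pseudo}
\hat\xi_i=\sum_{a,b=1}^K\lambda_a\lambda_b\,H(A_{i,a},B_{i,b};Y_i,Y_{i+k}),\qquad w<i\le n-w .
\end{equation}
With $Z_i=(Y_i-\mu_i)/\sigma_i$, their oracle counterparts are
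\begin{equation}\label{oracle}
\xi_i=(Y_i-\mu_i)^2\qquad\text{and}\qquad \xi_i=Z_iZ_{i+k}-\frac{\rho_i}{2}\,(Z_i^2+Z_{i+k}^2-2),
\end{equation}
respectively. In both cases $\E\xi_i=\vartheta_i$.

\begin{theorem}\label{thm:oracle}
Let $\ell\ge n^\kappa$ and $\iota\ge2K+2$. Then, uniformly over $\PP_n(\ell,1)$,
\[
\max_{w<i\le n-w}|\E\hat\xi_i-\vartheta_i|=o(n^{-1/2}),\qquad
\max_{w<j\le n-w}\Big|\sum_{i=w+1}^j(\hat\xi_i-\xi_i)\Big|=o_p(\sqrt n).
\]
\end{theorem}

The theorem holds under the null hypothesis and under the alternative. Note that the pilots converge only at the rate $n^{-\gamma/2}$, and that near a break one of them is inconsistent.

\subsection{Bootstrap tests}

Critical values are obtained from a block multiplier bootstrap of the type used by Zhou (2013).

\begin{algorithm}\label{alg1}\

[1] Starting at $w+1$, form $N=\lfloor(n-2w)/m\rfloor$ consecutive blocks $J_1,\dots,J_N$ of length $m=\lfloor n^{1/4}\rfloor$. Compute $S_u=\sum_{i\in J_u}\hat\xi_i$, their average $\bar S$, and
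\[
T_n=n^{-1/2}\max_{v\le N}\Big|\sum_{u\le v}(S_u-\bar S)\Big| .
\]

[2] Let $T_n^*$ be the same statistic computed from $S_u^*=(S_u-\bar S)\mathcal N_u$, where the $\mathcal N_u$ are i.i.d.\ standard normal and independent of the data.

[3] Reject the null hypothesis in \eqref{H0} if $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$.
\end{algorithm}

To describe the limit we need a non-degeneracy condition.

\begin{description}
\item[(A4)] For $s\in[0,1]$, $\ n^{-1}\Var\big(\sum_{i\le(n-k)s}\xi_i\big)\to\Sigma(s)$, where $\Sigma$ is strictly increasing.
\end{description}

Let $\mathbb W$ be a standard Brownian motion and $\mathbb B(s)=\mathbb W(\Sigma(s))-s\mathbb W(\Sigma(1))$. Let $b_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_s|\mathbb B(s)|$.

\begin{theorem}\label{thm:boot}
Assume the conditions of Theorem \ref{thm:oracle} and (A4). If $\vartheta_i=\vartheta+n^{-1/2}g(t_i)$ with a Riemann integrable function $g$, then the rejection probability of Algorithm \ref{alg1} converges to
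\[
\p\Big(\sup_{s\in[0,1]}\Big|\mathbb B(s)+\int_0^sg-s\int_0^1g\Big|>b_{1-\alpha}\Big).
\]
This limit equals $\alpha$ under the null hypothesis, and it is the limiting power of the same test applied to the oracle variables. If $\vartheta_i$ has a single jump of size $\Delta_n$ at $\lfloor nt\rfloor$, where $0<t<1$ and $\sqrt n|\Delta_n|\to\infty$, then the rejection probability tends to one.
\end{theorem}

\begin{remark}
(a) For a stationary series, $\xi_i-\vartheta_i$ is the influence function of the sample variance or of the sample autocorrelation. The second term of the correlation oracle in \eqref{oracle} accounts for the unknown variance. It does not appear in the limit stated in Theorem 3.3 of Dette et al.\ (2015), and the two limits agree if $\rho_i=0$. No result of that paper is used here.

(b) The spacing condition cannot be replaced by a bound $r$ on the number of breaks. Let $Y_i=\mu_i+\mathcal N_i$. Take $\mu_i=0$ for $i\le n/2$, and let the remaining $\mu_i$ be i.i.d., equal to $1$ and to $-1$ with probability $r/(4n)$ each and to $0$ otherwise. Given $(\mu_i)$ the variance is constant, and there are at most $r$ breaks with probability tending to one as $r\to\infty$. Unconditionally, the same data have a single break, at which the variance increases by $r/(2n)$. Without spacing, the rate $n^{-1/2}$ is thus lost when $r/\sqrt n\to\infty$.
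\end{remark}

\section{Classical and relevant changes in the correlation of the regimes}\label{sec4}

We now consider \eqref{rel} for general $q$. Throughout this section the processes satisfy \eqref{amoc} with an unknown $i^*\in[\zeta n,(1-\zeta)n]$, where $\zeta\in(0,1/2)$ is fixed. Algorithm \ref{alg1} is not valid for this problem, because pairs which straddle a break can shift the average of the $\rho_i$ by order $1/\ell$.

\subsection{A test based on multiple roots}

Define
\[
V_i=(Y_i-Y_{i-D})(Y_i-Y_{i+D}),\qquad W_i(c)=(Y_i-Y_{i-D})(Y_{i+k}-Y_{i+k+D})-cV_i .
\]
The expectation of $W_i(c)$ is close to $(\theta_i-c)\sigma_i^2$, unless $i$ and $i+k$ belong to different regimes. Take $d=2q+1$ separated averages of the $W_i(c)$ inside a window of length $\ell$. At least $q+1$ of them are not affected by a break. The expectation of their product is therefore, up to a small error, a polynomial in $c$ of degree $2q+1$ with a root of multiplicity $q+1$ at the true correlation. This property survives averaging over windows, and a polynomial of that degree has at most one such root.

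\begin{algorithm}\label{alg2}\

[1] Form $N=\lfloor\zeta n/\ell\rfloor$ consecutive windows of length $\ell$ from the first $\lfloor\zeta n\rfloor$ observations. In each window form $2d+1$ consecutive pieces of length $\lfloor\ell/(2d+1)\rfloor$. Let $\bar W_{u,1}(c),\dots,\bar W_{u,d}(c)$ be the averages of $W_i(c)$ over the even-numbered pieces of window $u$, and put
\[
\Pi_u(c)=\prod_{s=1}^d\bar W_{u,s}(c).
\]

[2] Let $z$ be the $(1-\alpha/(4q+4))$-quantile of the standard normal law. Let $\mathcal C_1$ be the set of all $c\in[-1,1]$ at which the derivatives $\Pi_u^{(j)}$ satisfy
\begin{equation}\label{confset}
\Big|\sum_{u=1}^N\Pi_u^{(j)}(c)\Big|\le z\Big\{\sum_{u=1}^N\Pi_u^{(j)}(c)^2+N\ell^{\,j-d}\Big\}^{1/2},\qquad j=0,\dots,q .
\end{equation}
Compute $\mathcal C_2$ in the same way from the last $\lfloor\zeta n\rfloor$ observations.

[3] Reject the null hypothesis in \eqref{rel} unless $|c-c'|\le\delta$ for some $c\in\mathcal C_1$ and $c'\in\mathcal C_2$.
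\end{algorithm}

The test uses $\ell$ and $q$, but not the constants $M$ and $\chi$. Put
\[
a_n=(n\ell^{2q})^{-1/(4q+2)}=\ell^{-1/2}(\ell/n)^{1/(2d)} .
\]

\begin{theorem}\label{thm:root}
Let $\log^3n\le\ell=o(n)$. Uniformly over $\PP_n(\ell,q)$,
\[
\p(\theta_1\in\mathcal C_1,\ \theta_n\in\mathcal C_2)\ge1-\alpha-o(1),\qquad
\sup_{c\in\mathcal C_1}|c-\theta_1|+\sup_{c\in\mathcal C_2}|c-\theta_n|=O_p(a_n),
\]
where $\sup\emptyset=0$. Hence Algorithm \ref{alg2} has asymptotic level at most $\alpha$, and its power tends to one uniformly on $H_1(\psi)$ if $\psi/a_n\to\infty$.
\end{theorem}

\subsection{The detection boundary}

The minimax risk of the problem \eqref{rel} is
\[
\mathcal R_n(\psi)=\inf_\varphi\Big\{\sup_{H_0}\E\varphi+\sup_{H_1(\psi)}\E(1-\varphi)\Big\},
\]
where the infimum is over all tests and the suprema are over processes in $\PP_n(\ell,q)$.

\begin{theorem}\label{thm:minimax}
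Let $q\ge1$, $\delta\in[0,1)$ and $\log^3n\le\ell\le n$. Let $M$ be sufficiently large, depending on $k,\chi,\iota$ and $\delta$, and define
\begin{equation}\label{rate}
\psi_n=n^{-1/2}+\min\big\{\ell^{-1},\ (n\ell^{2q})^{-1/(4q+2)}\big\}.
\end{equation}
Then
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\mathcal R_n(C\psi_n)=0,\qquad
\lim_{c\downarrow0}\liminf_{n\to\infty}\mathcal R_n(c\psi_n)=1 .
\]
The lower bound holds already for piecewise stationary, finitely dependent processes with mean zero and variance one.
\end{theorem}

\begin{remark}
(a) The parametric rate is attainable if and only if $\ell$ is at least of order $\sqrt n$. A second transition occurs at $\ell=n^{1/(2q+2)}$. Below it, Algorithm \ref{alg2} is rate optimal and detects changes of smaller order than the fraction of straddling pairs.

(b) For $q=1$ and $\ell=n^{1/10}$, say, Theorem \ref{thm:boot} gives the rate $n^{-1/2}$ for $\rho_i$, while the best rate for $\theta_i$ is $n^{-1/5}$. With frequent breaks, the choice between the two null hypotheses thus determines what can be detected.

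(c) The lower bound uses the fact that in a PLS process the correlation across a break can be larger or smaller than within the regimes. We make no claim about submodels which restrict this correlation, or about adaptation to unknown $\ell$ and $q$.
\end{remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aue, A., Hörmann, S., Horváth, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. \emph{Ann. Statist.} 37, 4046--4087.

Baker, G. A. and Graves-Morris, P. (1996). \emph{Padé Approximants}, 2nd ed. Cambridge University Press.

Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.

Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. \emph{J. R. Stat. Soc. B} 78, 371--394.

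Dette, H., Wu, W. and Zhou, Z. (2015). Change point analysis of second order characteristics in non-stationary time series. arXiv:1503.08610.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. \emph{Statist. Sinica} 29, 611--643.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser. 2} 177, 59--81.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electron. J. Stat.} 17, 3811--3853.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.

Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

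Inclán, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 913--923.

Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 118, 1011--1022.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. \emph{Ann. Statist.} 27, 299--337.

Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

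Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. \emph{J. Stat. Phys.} 118, 1151--1261.

Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \emph{Scand. J. Stat.} 44, 346--368.

Wied, D., Krämer, W. and Dehling, H. (2012). Testing for a change in correlation at an unknown point in time using an extended functional delta method. \emph{Econometric Theory} 28, 570--589.

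Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \emph{J. Amer. Statist. Assoc.} 108, 726--740.
\endgroup

\section{Proofs of the main results}\label{sec5}

We begin with two standard facts [see Wu (2005)]. First, let $\Upsilon_i$ be $b_iY_{i+s}$ or $b_iY_{i+s}Y_{i+s'}$ with bounded constants $b_i$. By (A1) and (A2),
\[
\|\E(\Upsilon_i|\FF_{i-h})-\E(\Upsilon_i|\FF_{i-h-1})\|_4\le C(\chi^{|h+s|}+\chi^{|h+s'|}),\qquad h\in\mathbb Z .
\]
For each $h$ these variables are martingale differences in $i$. Burkholder's inequality and summation over $h$ give, for every interval $J$ and uniformly in $s,s'$,
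\begin{equation}\label{moment}
\Big\|\sum_{i\in J}(\Upsilon_i-\E\Upsilon_i)\Big\|_4\le C|J|^{1/2}.
\end{equation}

Second, replace each $G_j(t,\FF_i)$ by its conditional expectation given $\varepsilon_{i-\lceil\log^2n\rceil},\dots,\varepsilon_i$. This preserves (A1)--(A3), with the lower bound $1/(2M)$ for the variance. It changes the observations in $\|\cdot\|_\iota$, and hence the parameters, by less than any power of $n$. The variables $\hat\xi_i$ and $\xi_i$ change by less than any power of $n$ in $\|\cdot\|_2$, and the coefficients of the $\Pi_u$ do so in probability. We may therefore work with the modified process in Sections \ref{p1}--\ref{p3}. Then
\begin{equation}\label{indep}
(Y_i,Y_{i+k})\ \text{ is independent of }\ \{(Y_s,Y_{s+k}):|s-i|\ge D\}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:kernel} and Theorem \ref{thm:oracle}}\label{p1}

\emph{Proof of Lemma \ref{lem:kernel}.} If $\E Y\in\{\mu_A,\mu_B\}$, then $\E v(Y)=\Var(Y)$. This proves the claim for the variance. In case (i) the last two terms of \eqref{kernel} are centred and the first has mean $\corr(Y,Y')$. In case (ii) the three terms have means
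\[
\rho_A\frac{\sigma_A}{\sigma_B},\qquad 0,\qquad -\rho_A\frac{\sigma_A-\sigma_B}{\sigma_B},
\]
and their sum is $\rho_A$. Case (iii) is symmetric. \hfill$\Box$

\medskip\noindent\emph{Proof of Theorem \ref{thm:oracle}. Step 1: the bias.} For $i$ in the $j$th regime let
\[
\mm_i=\E\big(G_j(t_i,\FF_0),\ G_j(t_i,\FF_0)^2,\ G_j(t_i,\FF_0)G_j(t_i,\FF_k)\big),
\]
and put $h_i(A,B)=\E H(A,B;Y_i,Y_{i+k})$. The derivatives of $h_i$ of each order are uniformly bounded. Case (i) of the lemma gives
\begin{equation}\label{h1}
h_i(\mm_i,\mm_{i+k})=\vartheta_i .
\end{equation}
Suppose that $i$ and $i+k$ lie in the same regime. Define $h_i^\circ$ like $h_i$, with $G_j(t_i,\FF_{i+k})$ in place of $Y_{i+k}$. Then $\sup|h_i-h_i^\circ|+|\mm_i-\mm_{i+k}|\le C/n$. By cases (ii) and (iii), $h_i^\circ$ is constant on $\{A=\mm_i\}\cup\{B=\mm_i\}$. It therefore differs from this constant by at most $C(|A-\mm_i|\wedge1)|B-\mm_i|$, and we obtain
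\begin{equation}\label{h2}
|h_i(A,B)-\vartheta_i|\le C|A-\mm_i|\,|B-\mm_{i+k}|+C/n\qquad\text{for all }A,B .
\end{equation}

Call the left side of $i$ clean if $[i-w,i]$ lies in one regime, and the right side clean if $[i+k,i+w]$ does. If the left side is clean and $f$ has bounded derivatives up to order $K+1$, then
\begin{equation}\label{rich}
\sum_a\lambda_a\E f(A_{i,a})=f(\mm_i)+O(e_n),\qquad e_n=w/n+L^{-(K+1)/2}=o(n^{-1/2}).
\end{equation}
To see this, freeze the time argument of the filter at $t_i$, at a cost $O(w/n)$. Then $A_{i,a}$ is an average of $aL$ i.i.d.\ vectors with mean $\mm_i$ and bounded moments of order $K+1$. Its central moments of orders $1,\dots,K$ are polynomials in $1/(aL)$ of degree at most $K-1$ without constant term, so they are annihilated by \eqref{weights}. The remainder of the Taylor expansion of $f$ is $O(\E|A_{i,a}-\mm_i|^{K+1})=O(L^{-(K+1)/2})$. If the right side is clean, \eqref{rich} holds in the same way for $B_{i,a}$ and $\mm_{i+k}$.

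By \eqref{indep} the left pilots, the right pilots and $(Y_i,Y_{i+k})$ are independent. Hence
\[
\E\hat\xi_i=\sum_{a,b}\lambda_a\lambda_b\E h_i(A_{i,a},B_{i,b}).
\]
Since $w=o(\ell)$, the interval $[i-w,i+w]$ contains at most one break for large $n$. If both sides are clean, we apply \eqref{rich} twice and then \eqref{h1}. If the right side is not clean, then $[i-w,i+k]$ lies in one regime. We condition on the right pilots, apply \eqref{rich} on the left, and use \eqref{h2} with $A=\mm_i$. The remaining case is symmetric. In every case $\E\hat\xi_i=\vartheta_i+O(e_n)$, which is the first assertion.

\medskip\noindent\emph{Step 2: the variance.} Call $i$ regular if $[i-w,i+w]$ lies in one regime. Let $\nu(J)$ be the number of irregular indices in an interval $J$, and put $R_i=\hat\xi_i-\xi_i$. We claim that
\begin{equation}\label{varR}
\Var\Big(\sum_{i\in J}R_i\Big)\le CD\,\big\{|J|/L+\nu(J)\big\}.
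\end{equation}
Both $\hat\xi_i$ and $\xi_i$ are linear in $P_i=(1,Y_i,Y_{i+k},Y_i^2,Y_{i+k}^2,Y_iY_{i+k})^T$. Thus $R_i=U_i^TP_i$, where $U_i$ is a bounded Lipschitz function of the pilots. We decompose
\[
R_i=R_i'+R_i'',\qquad R_i'=U_i^T\E P_i,\qquad R_i''=U_i^T\bar P_i,\qquad \bar P_i=P_i-\E P_i .
\]
Each pilot is an average of at least $L$ independent vectors, so $\Var(R_i')\le C/L$ for every $i$. For regular $i$ all pilots are within $CL^{-1/2}$ of $\mm_i$ in $\|\cdot\|_2$. Since
\[
R_i'=\sum_{a,b}\lambda_a\lambda_b\{h_i(A_{i,a},B_{i,b})-\vartheta_i\},
\]
the bound \eqref{h2} and the independence of the two sides then give $\Var(R_i')\le C/L^2$. Terms more than $3w$ apart are independent, and $w\le CLD$. This proves \eqref{varR} for the $R_i'$.

The $R_i''$ are centred and have bounded variance. For regular $i$, the vector $U_i$ is $O(1/n)$ when all pilots equal $\mm_i$; compare \eqref{kernel} with \eqref{oracle}. Hence $\Var(R_i'')\le C/L$ for regular $i$. The covariances with $|i-j|<D$ therefore contribute at most the right-hand side of \eqref{varR}.

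Now let $D\le|i-j|\le3w$. Define $U_i^{(j)}$ like $U_i$, but replace by zero the at most two vectors $X_s$ with $|s-j|<D$ that occur in the pilots. Define $U_j^{(i)}$ analogously. Then $\|U_i-U_i^{(j)}\|_4\le C/L$. By \eqref{indep}, $\bar P_j$ is independent of $(U_i^{(j)},\bar P_i,U_j)$, and $\bar P_i$ is independent of $(U_i,U_i^{(j)},U_j^{(i)},\bar P_j)$. Consequently
\[
\E R_i''R_j''=\E\big[(U_i-U_i^{(j)})^T\bar P_i\;(U_j-U_j^{(i)})^T\bar P_j\big]=O(L^{-2}).
\]
These covariances contribute $O(|J|w/L^2)=O(|J|D/L)$, and \eqref{varR} follows.

\medskip\noindent\emph{Step 3: the maximum.} There are $O(nw/\ell)$ irregular indices, and $D/L+Dw/\ell\to0$. For the blocks of Algorithm \ref{alg1}, \eqref{varR} yields
\begin{equation}\label{blocks}
\sum_{u\le N}\Var\Big(\sum_{i\in J_u}R_i\Big)=o(n).
\end{equation}
Since $m\ge3w$ for large $n$, the sums over the odd blocks are independent, and so are those over the even blocks. By Kolmogorov's inequality and Step 1, the partial sums of the $R_i$ are uniformly $o_p(\sqrt n)$ at the ends of the blocks. Finally $\|R_i\|_4\le C$. The largest sum of the $|R_i|$ within a block, including the incomplete last one, is thus $O_p(mN^{1/4})=o_p(\sqrt n)$. \hfill$\Box$

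\subsection{Proof of Theorem \ref{thm:boot}}\label{p2}

Let $S_u^\circ$ be the sum of $\xi_i-\vartheta_i$ over $J_u$ without its last $D$ indices. These variables are independent, and $\|S_u^\circ\|_4\le C\sqrt m$ by \eqref{moment}. The omitted sums are also independent, with total variance $O(ND)=o(n)$. Hence (A4) gives $n^{-1}\sum_{u\le Ns}\Var(S_u^\circ)\to\Sigma(s)$, and $\Sigma$ is Lipschitz. Since $Nm^2/n^2\to0$, the invariance principle under Lyapunov's condition and Chebyshev's inequality show that
\[
n^{-1/2}\sum_{u\le Ns}S_u^\circ\Rightarrow\mathbb W(\Sigma(s)),\qquad n^{-1}\sum_{u\le Ns}(S_u^\circ)^2\to\Sigma(s)\ \text{ in probability}.
\]
Under the local alternatives, the first statement and Theorem \ref{thm:oracle} imply that $T_n$ converges in law to the supremum in the theorem. Moreover $\bar S=m\vartheta+O_p(m/\sqrt n)$. Together with \eqref{blocks} and the bias bound this gives $\sum_u(S_u-\bar S-S_u^\circ)^2=o_p(n)$. Therefore
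\[
n^{-1}\sum_{u\le Ns}(S_u-\bar S)^2\to\Sigma(s)
\]
in probability, uniformly in $s$ by monotonicity. Given the data, $n^{-1/2}\sum_{u\le Ns}S_u^*$ is a Brownian motion evaluated at the left-hand side. Thus the conditional law of $T_n^*$ converges in probability to that of $\sup|\mathbb B|$.

As $\Sigma$ is strictly increasing, the Gaussian process $\mathbb B$ has full support in the space of continuous functions vanishing at $0$ and $1$. The limiting suprema therefore have distribution functions which are continuous and strictly increasing on $(0,\infty)$, and the first claim follows. The same argument applies to the oracle variables.

For a single jump, $T_n\ge\frac12t(1-t)\sqrt n|\Delta_n|-O_p(1)$. Also $n^{-1}\sum_u(S_u-\bar S)^2=O_p(1+m\Delta_n^2)$, so the critical value is $O_p(1+\sqrt m|\Delta_n|)$. This proves the last claim. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:root}}\label{p3}

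It suffices to consider $\mathcal C_1$. Write $\theta=\theta_1$. By (A3) the mean jumps at most once in $[i-D,i+k+D]$. So in each of the products
\[
(\mu_i-\mu_{i-D})(\mu_i-\mu_{i+D}),\qquad(\mu_i-\mu_{i-D})(\mu_{i+k}-\mu_{i+k+D})
\]
one factor is $O(D/n)$ and the other is bounded. For $D<i\le i^*$ we obtain
\begin{equation}\label{meanW}
\E V_i=\sigma_i^2+O(D/n),\qquad \E W_i(\theta)=s_i+O(D/n),
\end{equation}
where $|s_i|\le C$, and $s_i=0$ if $i$ and $i+k$ lie in the same regime.

For large $n$ the pieces are longer than $3D$. The pairs $(\bar W_{u,s}(\theta),\bar V_{u,s})$, where $\bar V_{u,s}$ is the corresponding average of the $V_i$, are then independent. A piece contains at most $kq$ indices with $s_i\ne0$. By \eqref{moment} and \eqref{meanW},
\[
\|\bar W_{u,s}(\theta)\|_4\le C\ell^{-1/2},\qquad\|\bar V_{u,s}\|_4\le C .
\]
The derivative $\Pi_u^{(j)}(\theta)$ is a sum of products of $j$ factors $-\bar V_{u,s}$ and $d-j$ factors $\bar W_{u,s}(\theta)$. Hence the variables
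\[
\Psi_{u,j}=\ell^{(d-j)/2}\,\Pi_u^{(j)}(\theta),\qquad 0\le j\le d,
\]
have bounded fourth moments and are independent in $u$.

Each break affects at most one even-numbered piece. Thus $\E\bar W_{u,s}(\theta)=O(D/n)$ for all but at most $q$ values of $s$. If $j\le q$, each product has at least $q+1$ factors $\bar W_{u,s}(\theta)$, and so
\begin{equation}\label{meanPsi}
\E\Psi_{u,j}=O(\sqrt\ell\,D/n)=o(N^{-1/2}),\qquad j\le q .
\end{equation}

\emph{Coverage.} Fix $j\le q$. Every sequence of processes has a subsequence along which $N^{-1}\sum_u\Var(\Psi_{u,j})$ converges to some $v\ge0$. By Lyapunov's theorem, the law of large numbers and \eqref{meanPsi}, the ratio
\[
\sum_u\Psi_{u,j}\Big/\Big(\sum_u\Psi_{u,j}^2+N\Big)^{1/2}
\]
then converges to the centred normal law with variance $v/(v+1)$. So each of the $q+1$ inequalities \eqref{confset} fails at $c=\theta$ with probability at most $\alpha/(2q+2)+o(1)$. A union bound over $j$ and over the two sets gives the first assertion.

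\emph{Size of the set.} A polynomial of degree at most $d=2q+1$ is determined by its derivatives of orders $0,\dots,q$ at the points $0$ and $1$. By rescaling, its coefficient $Q_d$ of degree $d$ satisfies, for any $c\ne\theta$ and $x=|c-\theta|$,
\begin{equation}\label{hermite}
|Q_d|\le C\sum_{j=0}^qx^{j-d}\big\{|Q^{(j)}(\theta)|+|Q^{(j)}(c)|\big\}.
\end{equation}
We apply this to $Q=N^{-1}\sum_u\Pi_u$. By \eqref{meanW} and the law of large numbers, $|Q_d|=|N^{-1}\sum_u\prod_s\bar V_{u,s}|$ exceeds a positive constant with probability tending to one. By \eqref{meanPsi}, $Q^{(j)}(\theta)=O_p(N^{-1/2}\ell^{(j-d)/2})$ for $j\le q$. Taylor's formula at $\theta$ and the moment bounds for the $\Psi_{u,j}$ show that, simultaneously for all $c$,
\[
\Big\{N^{-1}\sum_u\Pi_u^{(j)}(c)^2\Big\}^{1/2}\le O_p(1)\,(x+\ell^{-1/2})^{d-j}.
\]
For $c\in\mathcal C_1$ it follows that $|Q^{(j)}(c)|\le O_p(N^{-1/2})(x+\ell^{-1/2})^{d-j}$. Inserting these bounds in \eqref{hermite} gives
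\[
1\le O_p(N^{-1/2})\Big(1+\frac1{x\sqrt\ell}\Big)^d
\]
simultaneously for all $c\in\mathcal C_1\setminus\{\theta\}$. Since $N\to\infty$, the supremum of $x$ over $\mathcal C_1$ is $O_p(\ell^{-1/2}N^{-1/(2d)})=O_p(a_n)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bound.} If $\ell\le n^{1/(2q+2)}$, then $a_n\le1/\ell$, and we use Theorem \ref{thm:root} with arbitrarily small $\alpha$. Otherwise we estimate $\theta_1$ by $\hat\theta_1=\sum W_i(0)/\sum V_i$, where the sums run over $D<i\le\zeta n$. Only $O(n/\ell)$ of the $s_i$ are non-zero. By \eqref{moment} and \eqref{meanW},
\[
\hat\theta_1-\theta_1=O_p(n^{-1/2}+\ell^{-1})=O_p(\psi_n)
\]
uniformly over the class. We estimate $\theta_n$ analogously and reject if $|\hat\theta_n-\hat\theta_1|>\delta+C\psi_n/2$.

\medskip\noindent\emph{Lower bound.} The main ingredient is the following result, which is proved in Section \ref{sec6}. It says that well spaced disturbances can hide the sign of a small mean. We write KL for the Kullback--Leibler divergence.

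\begin{proposition}\label{prop}
For each $q\ge1$ there are $c_0,C>0$ with the following property. Let $N,\ell\ge1$ and $0<a\le c_0/\ell$. There is a random vector $x\in\{0,\pm\frac12\}^N$, with at most $q$ non-zero entries among any $\ell$ consecutive ones, such that the following holds. If, given $x$, the signs $\eta_1,\dots,\eta_N\in\{\pm1\}$ are independent with means $a+x_u$, then
\[
\mathrm{KL}\big(\mathcal L(\eta)\,\|\,\mathcal L(-\eta)\big)\le CN\ell^{2q}a^{4q+2}.
\]
\end{proposition}

We embed this model in a PLS process. Let $i^*=\lfloor n/2\rfloor$ and $b\in\{-a,a\}$, where $a\to0$. Let $x\in\{0,\pm\frac12\}^{\ell+n}$ be a fixed vector with $x_1=\dots=x_\ell=0$ and with at most $q$ non-zero entries among any $\ell$ consecutive ones. Let $u_1<u_2<\cdots$ be the positions of these entries. We place breaks at $\tau_1=i^*$ and $\tau_{j+1}=i^*+ku_j$; those beyond the sample have no effect on the data. The condition on the breaks in (A3) is satisfied.

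The innovation $\varepsilon_i$ has three independent components: a standard normal variable, a Bernoulli$(1/2)$ variable $\beta_i$, and a uniform variable $\upsilon_i$. Up to time $i^*$ the process is a finite moving average of the normal components, with variance one and lag $k$ correlation $-\delta-a/2$. For large $n$ its order can be bounded in terms of $\delta$ and $k$.

For the later regimes choose sign-valued functions $F_1',F_1,F_2',F_2,\dots$ of a uniform variable which, in this order, form a Markov chain of symmetric signs with
\[
\E F_j'F_j=b,\qquad \E F_jF_{j+1}'=b+x_{u_j}.
\]
Put $I_i=\beta_i\prod_{s=1}^{k-1}(1-\beta_{i-s})$ and
\[
G_j(t,\FF_i)=2^{(k-1)/2}\big\{I_i\,F_j(\upsilon_i)+I_{i-k}\,F_j'(\upsilon_{i-k})\big\},\qquad j\ge1 .
\]
These filters are bounded and have finite range. They have mean zero, variance one and lag $k$ correlation $b/2$. For large $M$ the process thus belongs to $\PP_n(\ell,q)$. It satisfies $\Delta=\delta$ if $b=-a$, and $\Delta=\delta+a$ if $b=a$.

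For $i>i^*$, the variable $\upsilon_i$ enters the data through one sign in $Y_i$ and one sign in $Y_{i+k}$. These pairs of symmetric signs are independent in $i$. If $i$ lies in the cell $(i^*+k(u-1),\,i^*+ku]$, the only possible break between $i$ and $i+k$ is $i^*+ku$. The product of the two signs therefore has mean $b+x_u$. A pair enters the data only if $I_i=1$, and this happens at most once in each cell. For $i\le i^*$, the variable $\upsilon_i$ contributes at most one symmetric sign. It follows that the data can be generated from independent signs $\eta_u$ with means $b+x_u$, by a randomisation which depends on neither the sign of $b$ nor $x$.

Now let $x$ be random. We use $(a,x)$ under the alternative and $(-a,-x)$ under the null hypothesis. The divergence between the two mixture laws of the data is then at most $\mathrm{KL}(\mathcal L(\eta)\|\mathcal L(-\eta))$. Let $c>0$ be small.
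\begin{itemize}
\item If $n^{-1/2}\ge\min(\ell^{-1},a_n)$, take $a=2cn^{-1/2}$ and $x=0$. The divergence is at most $Cna^2\le Cc^2$.
\item Otherwise take $a=2c\min(\ell^{-1},a_n)$, and let $(x_{\ell+1},\dots,x_{\ell+n})$ be given by Proposition \ref{prop}. The divergence is at most $C\ell a^2+Cn\ell^{2q}a^{4q+2}\le Cc^2$.
\end{itemize}
In both cases $a\ge c\psi_n$. Pinsker's inequality yields $\mathcal R_n(c\psi_n)\ge1-Cc$ for large $n$. \hfill$\Box$

\section{Technical details: the least favourable prior}\label{sec6}

\subsection{A bound for partition functions}

A \emph{cluster} is a non-empty finite set of integers whose consecutive elements differ by less than $\ell$. A family of clusters is \emph{compatible} if any two of its members are at distance at least $\ell$. Every finite set is the union of a unique compatible family. Given complex weights $z_T$ for the clusters, we define for an interval $I$
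\[
\Xi(I)=\sum_{\mathcal B}\prod_{T\in\mathcal B}z_T ,
\]
where $\mathcal B$ runs through the compatible families of clusters in $I$. The empty family contributes $1$. The next lemma is a one-dimensional version of the inductive argument of Dobrushin (1996).

\begin{lemma}\label{lem:xi}
Suppose that $|z_T|\le\prod_{u\in T}b_u$, where $b_u\ge0$ and any $\ell$ consecutive $b_u$ have sum at most $1/16$. Then $\Xi(I)\ne0$ for all intervals $I$, and
\[
\Big|\frac{\Xi([s,v])}{\Xi([s,v-1])}-1\Big|\le4b_v\qquad(s\le v).
\]
In particular, $\Xi(I)>0$ if the weights are real.
\end{lemma}

\begin{proof}
We use induction on $v$. Sorting the families according to the cluster that contains $v$ gives
\[
\Xi([s,v])=\Xi([s,v-1])+\sum_{T\subset[s,v],\ \max T=v}z_T\,\Xi([s,\min T-\ell]).
\]
If $|T|=m$, the interval $(\min T-\ell,v-1]$ is covered by $m$ intervals of length $\ell$. On each of them $\prod(1-4b_u)\ge3/4$. The induction hypothesis thus gives
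\[
|\Xi([s,\min T-\ell])|\le2^m|\Xi([s,v-1])|.
\]
Choosing the points of $T$ from right to left, we see that the clusters of size $m$ have total absolute weight at most $b_v16^{1-m}$. The claim follows since $\sum_{m\ge1}2^m16^{1-m}\le4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

All sets below are subsets of $\{1,\dots,N\}$, and $y^T=\prod_{u\in T}y_u$.

\medskip\noindent\emph{Step 1: the weights.} The numerator of the diagonal Padé approximant of $e^t$,
\[
p(t)=\sum_{j=0}^q\frac{(2q-j)!\,q!}{(2q)!\,j!\,(q-j)!}\,t^j ,
\]
satisfies $p(t)-e^tp(-t)=O(t^{2q+1})$ [Baker and Graves-Morris (1996), Section 1.2]. Write $p(-2t)=\prod_{j=1}^q(1+\omega_jt)$ with complex $\omega_j$. The odd part of $\log\{e^tp(-2t)\}$ is $O(t^{2q+1})$, which means that
\begin{equation}\label{pade}
1+\sum_j\omega_j=0,\qquad\sum_j\omega_j^m=0\quad\text{for odd } m \text{ with } 3\le m\le 2q-1 .
\end{equation}
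Put $\Omega=\sum_j|\omega_j|\ge1$, $c_1=1/(64\Omega)$ and $c_0=c_1/2$.

A colouring of a set $T$ is a map $\phi:T\to\{1,\dots,q\}$ which takes different values at distinct points less than $\ell$ apart. Define
\[
\omega(T)=\sum_\phi\prod_{u\in T}\omega_{\phi(u)},\qquad\omega(\emptyset)=1 .
\]
This number is real, because complex conjugation permutes the $\omega_j$. It satisfies $|\omega(T)|\le\Omega^{|T|}$ and is multiplicative over the clusters of $T$. It vanishes if $T$ has more than $q$ points among $\ell$ consecutive integers, since no colouring exists in that case.

\medskip\noindent\emph{Step 2: the prior.} For a cluster $T$ let $\pi_T=(2a)^{|T|}|\omega(T)|$. For a compatible family $\mathcal A$ put
\[
\Lambda(\mathcal A)=\sum_{\mathcal B\supset\mathcal A\ \text{compatible}}(-1)^{|\mathcal B\setminus\mathcal A|}\prod_{T\in\mathcal B}\pi_T
=\prod_{T\in\mathcal A}\pi_T\ \prod_I\Xi(I).
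\]
Here $\Xi$ has the weights $z_T=-\pi_T$, and $I$ runs through the maximal intervals of points at distance at least $\ell$ from all members of $\mathcal A$. Lemma \ref{lem:xi} with $b_u=2a\Omega$ shows that $\Lambda\ge0$. By Möbius inversion,
\begin{equation}\label{shearer}
\sum_{\mathcal A\supset\mathcal B}\Lambda(\mathcal A)=\prod_{T\in\mathcal B}\pi_T\qquad\text{for every compatible }\mathcal B .
\end{equation}
The case $\mathcal B=\emptyset$ shows that $\Lambda$ is a probability distribution.

Draw $\mathcal A$ from $\Lambda$ and put $x_u=0$ outside its clusters. Independently for each $T\in\mathcal A$, draw $(x_u)_{u\in T}$ uniformly among the vectors in $\{\pm\frac12\}^T$ whose product has the sign of $\omega(T)$. Only clusters with $\omega(T)\ne0$ occur, and different clusters are at least $\ell$ apart. Hence $x$ has at most $q$ non-zero entries among any $\ell$ consecutive ones.

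Given $\mathcal A$, the product of the $x_u$ over a non-empty proper subset of a cluster has mean zero. For arbitrary numbers $y_u$ we therefore get from \eqref{shearer}
\[
\E\prod_u(1+x_uy_u)=\E\prod_{T\in\mathcal A}\big(1+2^{-|T|}\sgn\omega(T)\,y^T\big)=\sum_T\omega(T)\,a^{|T|}y^T ,
\]
where the last sum is over all sets. Insert $y_u=\eta_u/(1+a\eta_u)$ for $u\le v$ and $y_u=0$ for $u>v$. It follows that the density of $(\eta_1,\dots,\eta_v)$ with respect to the uniform law on $\{\pm1\}^v$ is $f_v(a\eta)$, where
\begin{equation}\label{density}
f_v(y)=\sum_{T\subset[1,v]}\omega(T)\,y^T\prod_{u\in[1,v]\setminus T}(1+y_u).
\end{equation}
This polynomial is affine in each variable and does not depend on $a$.

\medskip\noindent\emph{Step 3: $f_v$ has no terms of odd degree less than $2q+1$.} We compute modulo the ideal generated by $y_1^2,\dots,y_v^2$. In the quotient algebra all series terminate, and a polynomial which is affine in each variable is determined by its class. Let $\Theta(y)$ be the sum of $y^T$ over the sets $T\subset[1,v]$ whose points are at least $\ell$ apart. Splitting a coloured set into its colour classes gives
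\[
f_v(y)\equiv\exp\Big(\sum_uy_u\Big)\prod_{j=1}^q\Theta(\omega_jy).
\]
Let $\Theta_m$ be the homogeneous part of degree $m$ of $\log\Theta$, so that $\Theta_1=\sum_uy_u$. Then
\[
\log f_v\equiv\Big(1+\sum_j\omega_j\Big)\Theta_1+\sum_{m\ge2}\Big(\sum_j\omega_j^m\Big)\Theta_m .
\]
By \eqref{pade} this expression has no terms of odd degree less than $2q+1$. The same is true of its exponential.

\medskip\noindent\emph{Step 4: the conditional means.} Write $f_v=f_{v-1}\cdot(1+y_vg_v)$, where $g_v$ is a rational function of $y_1,\dots,y_{v-1}$. The conditional mean of the $v$th sign given its predecessors is $a\,g_v(a\eta)$ under $\mathcal L(\eta)$, and $-a\,g_v(-a\eta)$ under $\mathcal L(-\eta)$. Let $g_{v,m}$ be the homogeneous part of degree $m$ of the Taylor series of $g_v$. By Step 3, $f_v/f_{v-1}$ has no terms of odd degree less than $2q+1$, and so
\begin{equation}\label{even}
g_{v,m}=0\qquad\text{for even }m<2q .
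\end{equation}

Let $\mathcal D$ be the set of $y\in\mathbb C^{v-1}$ for which any $\ell$ consecutive $|y_u|$ have sum at most $c_1$, where coordinates outside $[1,v-1]$ count as zero. For $y\in\mathcal D$ put $y_v=c_1$. By \eqref{density}, $f_v=\Xi([1,v])\prod_{u\le v}(1+y_u)$ for the weights $z_T=\omega(T)\prod_{u\in T}y_u/(1+y_u)$. Lemma \ref{lem:xi} applies with $b_u=2\Omega|y_u|$. It gives $f_{v-1}\ne0$ and $|f_v/f_{v-1}-1|\le1$. Hence $g_v$ has no pole on $\mathcal D$, and
\begin{equation}\label{gbound}
|g_v|\le1/c_1\quad\text{on }\mathcal D .
\end{equation}
In particular, the conditional means under both laws are at most $a/c_1\le1/(2\ell)$ in absolute value.

We need two bounds for $g_{v,m}(\eta)$. Cauchy's inequality for $t\mapsto g_v(t\eta)$ on the disc $|t|\le c_1/\ell$ gives
\begin{equation}\label{sup}
|g_{v,m}(\eta)|\le c_1^{-1}(\ell/c_1)^m .
\end{equation}

The second bound exploits cancellation. If all variables outside a set $S\ni v$ are put to zero, then $f_v$ factorises over the clusters of $S$, and $g_v$ depends only on the cluster containing $v$. So $g_{v,m}$ involves only the $y_u$ with $v-m\ell<u<v$. The set $\mathcal D$ contains the polydisc of radius $c_1/m$ in any $m$ variables. By \eqref{gbound}, every coefficient of $g_{v,m}$ is therefore at most $c_1^{-1}(m/c_1)^m$ in absolute value. Let $\E_0$ denote expectation for independent symmetric signs. All monomials have non-negative expectation under $\E_0$, and hence
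\[
\E_0\,g_{v,m}(\eta)^2\le c_1^{-2}(m/c_1)^{2m}\,\E_0\Big(\sum_{u=1}^{m\ell}\eta_u\Big)^{2m}\le c_1^{-2}(m/c_1)^{2m}(m^2\ell)^m .
\]
Here we used the Gaussian bound $(2m-1)!!\,(m\ell)^m$ for the moment, and $(2m-1)!!\le m^m$. Under $\mathcal L(\eta)$, any $m\ell$ consecutive signs have density at most $(1+1/(2\ell))^{m\ell}\le e^{m/2}$ with respect to the uniform law. Thus, under $\mathcal L(\eta)$,
\begin{equation}\label{L2}
\|g_{v,m}(\eta)\|_2\le c_1^{-1}\big(2m^2\sqrt\ell/c_1\big)^m .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} For $m\ge2q$ take the geometric mean of \eqref{L2} and \eqref{sup} with weights $2q/m$ and $1-2q/m$. Since $a\ell/c_1\le1/2$, this gives
\[
a^m\|g_{v,m}(\eta)\|_2\le C\,m^{4q}\,2^{-m}\,(a^2\ell)^q .
\]
By \eqref{even}, the difference of the two conditional means satisfies
\[
\|a\,g_v(a\eta)+a\,g_v(-a\eta)\|_2\le2a\sum_{m\ge2q}a^m\|g_{v,m}(\eta)\|_2\le Ca\,(a^2\ell)^q .
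\]
The divergence between two signs with means $e,e'\in[-\frac12,\frac12]$ is at most $\frac43(e-e')^2$. The chain rule for the Kullback--Leibler divergence now yields
\[
\mathrm{KL}\big(\mathcal L(\eta)\,\|\,\mathcal L(-\eta)\big)\le CNa^2(a^2\ell)^{2q}=CN\ell^{2q}a^{4q+2},
\]
which completes the proof. \hfill$\Box$

\end{document}
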